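# Polynomial-Time Generation of Random Images in Perfect Two-Dimensional Grammars with the Accuracy of the Bethe Approximation

Claude

*Autonomous unpublished manuscript*

A random transformation of the similarity function is described that reduces the generation of images to the search for the best image. The input is a grammar, an additive similarity function $\theta$, a point $\mu$ of the linear relaxation, and $\varepsilon>0$. In time polynomial in the input length and $1/\varepsilon$, the algorithm returns a feasible variant or replies "don't know." Each variant $z$ is returned with probability at most $\exp(\theta(z)-\theta(\mu)-B(\mu)+\varepsilon)$, where $B$ is the Bethe entropy. The reply "don't know" never occurs for perfect grammars or, more generally, for grammars whose relaxation has only integral vertices. For these grammars one can also generate variants with any prescribed locally consistent marginals $\mu$ and entropy at least $B(\mu)-\varepsilon$.

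## THE PRESENT STATE OF THE IMAGE GENERATION PROBLEM

Schlesinger [1] described sets of images by constraints on adjacent cells. He sought the feasible image most similar to a noisy signal by linear programming (see also [2]). His algorithm may reply "don't know," but it never errs, and on the grammars he called perfect it always answers.

One of his aims was to take account of the probabilistic nature of images. A single best image serves this aim only in part. If the similarity $\theta(z)$ is a log-likelihood, then our knowledge after the observation is the distribution

$$\pi(z)=e^{\theta(z)}/Z,\qquad Z=\sum_z e^{\theta(z)},$$

on the feasible variants. Does perfection, which makes it easy to maximize $\pi$, also allow us to draw random variants from it?

A complete solution would give an approximation scheme for counting independent sets in bipartite graphs [3], and we know of no such scheme. Three groups of investigations bear on what can be done short of this.

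1. Accurate generators exist for particular models, such as ferromagnets with fields of one sign [5] and perfect matchings [6, 7]. They use special properties of these models. In image restoration the fields have both signs, and this already leads to the counting problem just mentioned [4].

2. One can perturb the similarity at random and then maximize it [8–10]. An independent Gumbel perturbation of every variant gives exactly $\pi$, but destroys additivity. The usual independent perturbations of separate symbols keep additivity, but their error in $\ln Z$ can be proportional to the number of cells, even on a tree. Random parity constraints [11] are accurate, but need not preserve tractability of the maximization.

3. Belief propagation estimates $\ln Z$ by the Bethe value $\theta(\mu)+B(\mu)$ [12]. This is a lower bound for permanents [13, 14], log-supermodular models [15], and bipartite models with real stable factors [16]. A related bound holds for matchings in general graphs [17]. These results show that many variants exist, but do not supply an efficient way to produce them.

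The present article joins the second and third approaches. The similarity function undergoes many small random changes on nodes and arcs. No change increases the expected weight $e^{\theta(z)}$ of any variant. On a perfect grammar, nevertheless, *every* run ends with one variant whose weight is at least $e^{-\varepsilon}$ times the whole initial Bethe estimate of $Z$. It follows (Theorem 2) that

$$\Pr[z\text{ is returned}]\le e^{\varepsilon}R\,\pi(z),\qquad R=Z\,e^{-\theta(\mu)-B(\mu)}. \tag{1}$$

Thus no probability is inflated by more than the error of the Bethe estimate. Inequality (1) holds for every grammar, and perfection is used only to exclude the reply "don't know." Theorem 3 treats prescribed marginals. Theorem 4 treats any integral linear program in the unit cube with $n$ variables and $m$ independent equations, with $(4n/m)^m$ in place of $R$.

The closest earlier work is [17]. It proves an entropy inequality by comparing, at an extremal point, a covariance trace with the dimension of a face. The same comparison makes our random step profitable. The covariance in [17] is that of the unknown maximum-entropy distribution, whereas our algorithm uses only local quantities. Random reweighting that preserves expectations comes from Eldan's stochastic localization [18], and walks that descend through faces are familiar from rounding [19]. The new contribution is the efficient conversion of entropy into similarity along every run, with the resulting bound on each individual probability.

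The limits of the result are as follows. The factor $R$ can be exponentially large. The algorithm accepts any $\mu$ and is not claimed to find the best one. If the relaxation has fractional vertices, no probability of success is guaranteed. The polynomial bounding the running time has high degree.

## GRAMMARS AND FRACTIONAL VARIANTS

We use the terminology of [1]. A grammar has a finite field of cells with a symmetric adjacency relation. Each cell contains finitely many nodes, and some pairs of nodes in adjacent cells are joined by arcs. A *feasible variant* selects one node in each cell so that the nodes selected in adjacent cells are joined. Its restriction to the visual cells is an image.

Number all nodes and arcs $1,\dots,N$. A *block* is the set of nodes of one cell, or the set of arcs of one adjacent pair. A *fractional variant* is a vector $\mu\in\mathbb R^N_{\ge0}$ such that:

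- its coordinates sum to 1 on each block;
- for every node and every cell adjacent to the cell of that node, the coordinate of the node equals the sum over the arcs joining it to that cell.

Fractional variants form a polytope $P\subseteq[0,1]^N$, which we assume nonempty. We identify feasible variants with the 0–1 points of $P$. A *similarity function* is any affine function $\theta$ on $\mathbb R^N$.

Put $c_i=1$ if $i$ is an arc. Put $c_i=1-d_t$ if $i$ is a node of a cell $t$ with $d_t$ neighbors. Then $1-N\le c_i\le1$. The Bethe entropy is

$$B(\mu)=\sum_i c_i\,\varphi(\mu_i),\qquad \varphi(x)=-x\ln x,\quad \varphi(0)=0. \tag{2}$$

We shall use the standard inequalities $0\le\varphi\le1$ and

$$|\varphi(x)-\varphi(y)|\le\varphi(|x-y|)\le|x-y|^{1/2}\qquad(x,y\in[0,1],\ |x-y|\le\tfrac12). \tag{3}$$

Let $S(\mu)$ be the support of $\mu$. Let $L(\mu)$ be the space of vectors supported in $S(\mu)$ that satisfy the homogeneous equations of $P$. Put

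$$d(\mu)=\dim L(\mu),\qquad \chi(\mu)=\sum_{i\in S(\mu)}c_i(1-\mu_i). \tag{4}$$

The point $\mu$ is a vertex of $P$ exactly when $d(\mu)=0$.

**Assertion 1.** In every grammar, $\chi(\mu)\le d(\mu)$ for all $\mu\in P$.

*Proof.* Let $n_t$ and $n_e$ be the numbers of positive coordinates in the blocks of a cell $t$ and of an adjacent pair $e$. The vectors supported in $S(\mu)$ with zero sum on every block form a space of dimension $\sum_t(n_t-1)+\sum_e(n_e-1)$.

An arc of $S(\mu)$ has both ends in $S(\mu)$. Hence, for $t\in e$, agreement between the blocks of $t$ and $e$ imposes $n_t$ equations on this space. Their sum is already satisfied, so they have rank at most $n_t-1$. Therefore

$$d(\mu)\ge\sum_e(n_e-1)+\sum_t(1-d_t)(n_t-1)=\chi(\mu).$$

Q.E.D.

## PERFECT AND EXACT GRAMMARS

**Definition 1** [1]. A subgrammar is obtained by deleting nodes and arcs. It is *nonempty* if every cell retains a node. It is *undiminishable* if every retained arc retains its ends and every retained node has an arc to each adjacent cell. A grammar is *perfect* if each nonempty undiminishable subgrammar has a feasible variant.

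**Definition 2.** A grammar is *exact* if all vertices of $P$ are 0–1 points.

The next assertion restates the reason why the algorithm of [1] succeeds.

**Assertion 2.** A perfect grammar is exact.

*Proof.* The support of a vertex $\mu$ is a nonempty undiminishable subgrammar, so it contains a feasible variant $z$. Then $z-\mu\in L(\mu)=\{0\}$. Q.E.D.

## EXAMPLES OF EXACT GRAMMARS

These examples show what the factor $R$ in (1) amounts to. The later proofs do not depend on them. The letter $H$ denotes Shannon entropy.

**1. Trees.** Arborescent grammars are perfect [1]. For them $R=1$ when $\mu$ consists of the marginals of $\pi$. Thus (1) gives a distribution within $\varepsilon$ of $\pi$ in total variation.

**2. Ordered grammars.** Suppose the nodes of each cell are linearly ordered, and the arcs of each pair form a chain in the product order. Such a grammar is perfect on any field. Indeed, select the least node in each cell of a nonempty undiminishable subgrammar. For adjacent selected nodes $a,b$ there are arcs $(a,b')$ and $(a',b)$. These are comparable, and the smaller one is $(a,b)$. Independent sets of a bipartite graph have this form after the order on one side is reversed.

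Fix an ordered grammar and a linear $\theta$. Replace each cell by $M$ copies, and join the copies of adjacent cells by independent uniformly random bijections. The resulting cover is again ordered. Counting its variants by their frequencies, as in [21], gives

$$\mathbf E Z_{\rm cover}=\sum_{\mu\in P\cap M^{-1}\mathbb Z^N}e^{M\theta(\mu)}\prod_{\text{blocks }r}\binom{M}{M\mu_r}^{c_r}.$$

Here $\mu_r$ is the restriction of $\mu$ to the block $r$, and $c_r$ is the coefficient on that block.

Each multinomial coefficient lies between $(M+1)^{-|r|}e^{MH(\mu_r)}$ and $e^{MH(\mu_r)}$. Choose the point of this sum that maximizes $\theta+B$, and repeat it on all copies. By Markov's inequality, the cover has $R\le M(M+1)^{N+N^2}$ with probability at least $1-1/M$. So the factor in (1) is polynomial in $M$, whatever the weights.

**3. Restoration of binary images.** On any graph, give an image $x\in\{0,1\}^n$ the similarity

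$$\sum_t a_tx_t+\sum_{tt'}J_{tt'}x_tx_{t'},$$

where $J_{tt'}>0$ and the $a_t$ have arbitrary signs. Subdivide each edge by a binary description cell $y$ with constraints $y\le x_t$ and $y\le x_{t'}$. Replace the edge term by $y\ln(e^J-1)$. This grammar is ordered, and summation over the descriptions recovers the weight of the image.

Given locally consistent pair distributions for the original model, adjoin $y$ to each pair with its Gibbs conditional law. Then

$$H(x_t,y)+H(y,x_{t'})-H(y)\ge H(x_t,x_{t'})+H(y\mid x_t,x_{t'}),$$

$$H(y\mid x_t,x_{t'})+\ln(e^J-1)\,\mathbf Ey=J\,\mathbf Ex_tx_{t'}.$$

Hence the Bethe value does not decrease. Inequality (1), summed over descriptions, therefore holds for images with the ordinary Bethe factor of the original model. In this case the best Bethe value can be approximated by the method of [22].

**4. Mosaics.** A set of $n$ elements is to be partitioned into pieces from a given family, with a similarity assigned to each piece. Give each element a cell naming its piece. Give each piece a binary cell recording whether it is used, adjacent to the cells of its elements. Then $P$ is affinely isomorphic to

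$$\Big\{x\ge0:\ \sum_{A\ni u}x_A=1\text{ for all }u\Big\}.$$

The grammar is exact if, for example, the incidence matrix is balanced or is the clique matrix of a perfect graph [23]. Since $\varphi(1-x)\le x$,

$$B=\sum_A\varphi(x_A)-\sum_A(|A|-1)\varphi(1-x_A)\ge\sum_A\varphi(x_A)-n.$$

The products $\prod_{A\in z}x_A$ sum to at most 1 over all partitions $z$. To see this, repeatedly choose a piece for the first uncovered element with probabilities $x_A$, and abandon the attempt if two pieces overlap. Gibbs' inequality, applied to the marginals of $\pi$, now gives

$$\ln Z\le\max_x\Big[\theta(x)+\sum_A\varphi(x_A)\Big].$$

At the solution of this concave problem, $R\le e^n$, however many pieces there are.

## RANDOM TRANSFORMATIONS OF THE SIMILARITY FUNCTION

In this section, $P=\{x\ge0:Ax=b\}\subseteq[0,1]^N$ is any nonempty rational polytope of this form. The coefficients $c_i\in[1-N,1]$ are arbitrary, and $B,S,L,d,\chi$ are defined as in (2) and (4).

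A *state* is a pair $(\theta,\mu)$ with $\theta$ affine and $\mu\in P$. In this state, the *weight* of a 0–1 point $z\in P$ is

$$W(z)=\begin{cases}e^{\theta(z)},&S(z)\subseteq S(\mu),\\0,&\text{otherwise.}\end{cases}$$

After the reply "don't know," all weights are taken to be zero.

**THEOREM 1.** Let a state $(\theta_0,\mu_0)$ and $0<\varepsilon\le1$ be given, and put

$$\Lambda=\theta_0(\mu_0)+B(\mu_0)-\varepsilon.$$

There is a randomized procedure, with running time polynomial in the input length and $1/\varepsilon$, that replies "don't know" or returns a state $(\theta,\mu)$ satisfying one of the conditions

(a) $\theta(\mu)\ge\Lambda$;

(b) $\theta(\mu)+B(\mu)\ge\Lambda$ and $\chi(\mu)>d(\mu)$.

The expected final weight of every 0–1 point of $P$ is at most its initial weight. If all vertices of $P$ are 0–1 points, the reply "don't know" does not occur.

*Proof.* We first use exact real arithmetic. Put

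$$\eta=\frac{\varepsilon}{2N},\quad \omega=\frac\eta4,\quad \tau=\frac{\omega^2}{N^4},\quad r=\frac{\tau\eta^2}{64N^4},\quad s=\Big(\frac{\eta r}{4N}\Big)^{1/2},\quad u=\frac{\eta s}{16}.$$

Progress will be measured by $\Psi(\mu)$, where

$$\Psi(x)=\theta(x)+B'(x),\qquad B'(x)=\sum_i(c_i-\eta)\varphi(x_i).$$

We have $B-\varepsilon/2\le B'\le B$ and $B'\le N$. By (3),

$$|B'(x)-B'(y)|\le\omega\quad\text{whenever }\|x-y\|_\infty\le\tau. \tag{5}$$

For the current point $\mu$, write $S,L,d,\chi$ without arguments, and define

$$Q(h,k)=\sum_{i\in S}\frac{c_ih_ik_i}{\mu_i},\qquad Q(h)=Q(h,h),\qquad D(h)=\sum_{i\in S}\frac{h_i^2}{\mu_i},$$

$$\ell(x)=\sum_{i\in S}c_i\,\frac{(1-2\mu_i)x_i+\mu_i^2}{\mu_i}.$$

Since $c_i\le1$, we have $Q\le D$. The function $\ell$ is affine. Because $z_i^2=z_i$, it agrees with a quadratic form on 0–1 points:

$$\ell(z)=Q(z-\mu),\qquad\text{while}\qquad \ell(\mu)=\chi. \tag{6}$$

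Finally, let $g(h)$ be the derivative of $\Psi$ at $\mu$ along $h\in L$.

*The procedure.* Starting from $(\theta_0,\mu_0)$, repeatedly apply the first applicable rule.

1. If $\theta(\mu)\ge\Lambda$, return the state.

2. If $\chi>d$, return the state. Otherwise, if $d=0$, reply "don't know."

3. If $0<\mu_i<\tau$ for some $i$, seek by linear programming a point $\nu\in P$ with
$$\nu_i=0,\qquad \nu\le2\mu,\qquad \|\nu-\mu\|_\infty\le\tau.$$
If there is none, reply "don't know." If $\Psi(\nu)\ge\Psi(\mu)-3\omega$, replace $\mu$ by $\nu$. Otherwise replace $\mu$ by $2\mu-\nu$.

4. If $Q-\frac\eta4D$ is not positive definite on $L$, choose $h\in L$ with $Q(h)\le\frac\eta4D(h)$. Scale it and choose its sign so that $D(h)=r$ and $g(h)\ge0$. Replace $\mu$ by $\mu+h$.

5. Construct a basis $e_1,\dots,e_d$ of $L$ that is orthonormal for $Q$. If $|g(e_j)|\ge u$ for some $j$, replace $\mu$ by $\mu+u\operatorname{sgn}(g(e_j))e_j$.

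6. Draw independent uniform signs $\sigma_1,\dots,\sigma_d$ and put $h=s\sum_j\sigma_je_j$. Replace $(\theta,\mu)$ by $(\theta^+,\mu+h)$, where
$$\theta^+(x)=\theta(x)+Q(h,x-\mu)-\frac{s^2}{2}\,\ell(x). \tag{7}$$

*Small displacements.* In rules 4–6, all positive coordinates of $\mu$ are at least $\tau$. If $h\in L$ and $D(h)\le r$, then

$$|h_i|/\mu_i\le(r/\tau)^{1/2}=\eta/(8N^2)\qquad(i\in S). \tag{8}$$

Thus $\mu+h$ belongs to $P$ and has support $S$. The remainder in the second-order Taylor expansion of $\varphi(\mu_i+h_i)$ is at most $|h_i|^3/\mu_i^2$ in absolute value. Since $|c_i-\eta|\le N$, the total remainder for $\Psi$ is at most $\eta D(h)/4$. The quadratic term is $-\frac12Q(h)+\frac\eta2D(h)$, so

$$\Psi(\mu+h)\ge\Psi(\mu)+g(h)-\tfrac12Q(h)+\tfrac\eta4D(h). \tag{9}$$

In rules 5 and 6 we have $D\le4Q/\eta$ on $L$. Their displacements satisfy $Q(h)\le s^2N$, hence $D(h)\le r$. So (8) and (9) apply in all three rules.

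*Weights do not increase in expectation.* Rules 3–5 leave $\theta$ unchanged and do not enlarge the support. Consider rule 6 and a 0–1 point $z\in P$ with $S(z)\subseteq S$. Then $z-\mu\in L$. Parseval's identity and (6) give

$$\mathbf E\,e^{Q(h,z-\mu)}=\prod_j\cosh\big(sQ(e_j,z-\mu)\big)\le\exp\Big(\frac{s^2}{2}\sum_jQ(e_j,z-\mu)^2\Big)=e^{s^2\ell(z)/2}.$$

The last term of (7) cancels this factor. Consequently $W(z)$ is a supermartingale, for every $z$.

*Progress on every run.* In rule 3, the point $2\mu-\nu$ belongs to $P$. Since $\theta$ is affine, (5) gives

$$\Psi(\nu)+\Psi(2\mu-\nu)\ge2\Psi(\mu)-2\omega.$$

A move to $2\mu-\nu$ therefore gains at least $\omega$. A move to $\nu$ loses less than $4\omega$ and strictly reduces the support, so it occurs at most $N$ times.

By (9), rule 4 gains at least $\eta r/8$, and rule 5 gains at least $u^2/2$.

In rule 6 we have $Q(h)=s^2d$, $D(h)\ge s^2d$, and $|g(h)|\le2usd=\eta s^2d/8$. By (6) and (8), $\ell(\mu+h)\le\chi+\eta/8$. Combining (7) and (9), the gain is at least

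$$g(h)+\tfrac12Q(h)+\tfrac\eta4D(h)-\tfrac{s^2}{2}\ell(\mu+h)\ \ge\ \frac{s^2}{2}(d-\chi)+\frac{\eta s^2d}{8}-\frac{\eta s^2}{16}\ \ge\ \frac{\eta s^2}{16}.$$

Here $d\ge\chi$ and $d\ge1$, because rule 2 did not apply. This estimate holds for every choice of signs.

*Termination.* Each gain above is at least $\gamma=u^2/2$. Initially $\Psi(\mu)\ge\Lambda+\varepsilon/2$, and the losses total at most $4\omega N=\varepsilon/2$. After $k$ gaining steps, therefore,

$$\Psi(\mu)\ge\Lambda+k\gamma. \tag{10}$$

Since $B'\le N$, rule 1 applies once $k\gamma\ge N$. There are thus at most $N+N/\gamma+1$ moves, a polynomial in $N$ and $1/\varepsilon$. The stopping time is bounded, so the assertion about expected weights follows. A return under rule 1 gives (a). A return under rule 2 gives (b), by (10) and $B\ge B'$.

*Integral vertices.* Suppose all vertices of $P$ are 0–1 points. If $d=0$, then $B'(\mu)=0$, and (10) shows that rule 1 applies before rule 2.

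In rule 3, write $\mu$ as a convex combination of vertices and separate those whose coordinate $i$ equals 1. This gives

$$\mu=\mu_i\nu'+(1-\mu_i)\nu,\qquad \nu,\nu'\in P,\quad \nu_i=0.$$

Since $\mu_i<\tau<1/2$, the point $\nu$ meets all the requirements of the rule. So neither rule replies "don't know."

*Finite precision.* We run the procedure with $\varepsilon/2$ and a rational threshold between the values of $\Lambda$ for $\varepsilon$ and for $\varepsilon/2$. The tests involving logarithms need not be decided exactly. The proof permits a move to $\nu$ whenever the loss is at most $4\omega$, and permits rule 6 whenever all $|g(e_j)|\le2u$.

In rules 4–6, express the displacement in an integer basis of $L$ and round its coefficients to multiples of $2^{-p}$. Round the coefficients of the increment in (7) downward to such multiples. Downward rounding cannot increase a weight, since $z\ge0$. The coefficients of $\theta$ change by at most a polynomial amount per step, so a polynomial value of $p$ preserves half of each gain.

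In rule 3, take a basic solution of the linear program. This adds only polynomially many digits to the common denominator of $\mu$. All numbers therefore have polynomial length. Q.E.D.

## THE GENERATION OF IMAGES

**THEOREM 2.** There is a randomized algorithm with the following properties. Its input is any grammar, a similarity function $\theta$, a fractional variant $\mu$, and $0<\varepsilon\le1$. In time polynomial in the input length and $1/\varepsilon$, it replies "don't know" or returns a feasible variant supported in $S(\mu)$. For every feasible variant $z$,

$$\Pr[z\text{ is returned}]\le\exp\big(\theta(z)-\theta(\mu)-B(\mu)+\varepsilon\big). \tag{11}$$

If the grammar is exact, and in particular if it is perfect, the algorithm always returns a variant.

*Proof.* Apply Theorem 1 to $(\theta,\mu)$, passing on any reply "don't know." Assertion 1 excludes outcome (b). So a returned state $(\theta^*,\mu^*)$ satisfies

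$$\theta^*(\mu^*)\ge\Lambda=\theta(\mu)+B(\mu)-\varepsilon.$$

Find a vertex maximizing $\theta^*$ on the face $\{x\in P:S(x)\subseteq S(\mu^*)\}$. Return it if it is a 0–1 point, and otherwise reply "don't know."

Whenever $z$ is returned, its final weight is at least $e^\Lambda$. Its expected final weight is at most $e^{\theta(z)}$. Markov's inequality gives (11). For an exact grammar, neither the procedure nor the final maximization can fail. Q.E.D.

Inequality (11) is the same as (1). It also has a form in which no similarity function appears. Taking $\theta(x)=\sum_{i\in S(\mu)}c_ix_i\ln\mu_i$ gives

$$\Pr[z\text{ is returned}]\le e^{\varepsilon}\,\frac{\prod_e\mu_e(z_e)}{\prod_t\mu_t(z_t)^{d_t-1}},$$

where $z_t$ and $z_e$ are the nodes and arcs selected by $z$. The quotient is the usual formula for a Markov distribution on a tree. In an exact grammar on any field, it bounds from above, up to $e^\varepsilon$, a distribution that can be generated efficiently.

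Summing (11) over $z$ gives, for every grammar,

$$Z\ge e^{\theta(\mu)+B(\mu)-\varepsilon}\,\Pr[\text{a variant is returned}]. \tag{12}$$

Thus the algorithm can be used without knowing whether the grammar is perfect. If the Bethe estimate exceeds $Z$ by a factor $K$, a run succeeds with probability at most $e^\varepsilon/K$.

For exact grammars, (12) gives $R\ge1$. By Examples 3 and 4, this includes the permanent bound of [13, 14] and the binary pairwise case of [15]. The inequality $R\ge1$ alone can also be reached from Assertion 1 by the nonconstructive method of [17].

Exactness cannot be omitted from the last statement of the theorem. A fractional vertex $\mu$ can be strictly separated from all feasible variants by a linear function. For large multiples of this function, the right sides of (11) sum to less than 1.

## GENERATION WITH PRESCRIBED MARGINALS

Suppose now that the frequencies of nodes and arcs are given, for example by belief propagation or by a sample of images. In an exact grammar they can be reproduced by mixing at most $N+1$ variants, but that mixture has entropy at most $\ln(N+1)$. The next theorem retains the Bethe entropy as well. Its update is the one used in herding [20], with Theorem 2 in place of maximization. We allow random choices with rational probabilities.

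**THEOREM 3.** Let an exact grammar, a fractional variant $\mu$, and $0<\varepsilon\le1$ be given. In time polynomial in the input length and $1/\varepsilon$, one can generate a feasible variant $z$ with

$$\mathbf Ez=\mu,\qquad H(z)\ge B(\mu)-\varepsilon.$$

*Proof.* First suppose all positive coordinates of $\mu$ are at least $\kappa$, and allow time polynomial in $1/\kappa$ as well. Put $\delta=\varepsilon/4$, $a=\delta/N$, and $\theta_1=0\in\mathbb R^N$.

For $k=1,\dots,K$, obtain $z_k$ from Theorem 2 with similarity $\langle\theta_k,\cdot\rangle$, point $\mu$, and accuracy $\delta$. Then set

$$\theta_{k+1}=\theta_k+a(\mu-z_k).$$

Taking logarithms in (11) and averaging gives

$$H(z_k\mid\theta_k)\ge B(\mu)-\delta+\mathbf E\langle\theta_k,\mu-z_k\rangle.$$

Let $\bar z$ be the average of the $z_k$. Expanding the squared norm of each update gives

$$a^2K^2\|\mu-\bar z\|_2^2=\|\theta_{K+1}\|_2^2\le2a\sum_k\langle\theta_k,\mu-z_k\rangle+a^2KN.$$

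For an independent uniform index $J$, it follows that

$$H(z_J)\ge\frac1K\sum_kH(z_k\mid\theta_k)\ge B(\mu)-2\delta+\frac{aK}{2}\,\mathbf E\|\mu-\bar z\|_2^2.$$

In particular, $H(z_J)\ge B(\mu)-2\delta$. Since $H(z_J)\le N$ and $B(\mu)\ge-N(N-1)$, we also have

$$\mathbf E\|\mu-\bar z\|_2^2\le\frac{6N^3}{\delta K}.$$

It remains to correct the mean. Put $\lambda=\min(1,\|\mu-\bar z\|_\infty/\kappa)$. All $z_k$ are supported in $S(\mu)$. If $\lambda<1$, then $\bar z\le(1+\lambda)\mu$, so in every case $(1-\lambda)\bar z\le\mu$. Hence

$$\mu=(1-\lambda)\bar z+\lambda\nu\quad\text{for some }\nu\in P.$$

With probability $1-\lambda$, return $z_J$. Otherwise return a random vertex with mean $\nu$, using a Carathéodory decomposition, which is computable in polynomial time [24].

The mean is now exactly $\mu$. The output differs from $z_J$ with probability $p\le\mathbf E\lambda\le\kappa^{-1}(6N^3/(\delta K))^{1/2}$. By Fano's inequality, the entropy falls by at most $2\sqrt p+Np$. This is at most $2\delta$ for a polynomial value of $K$.

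For general $\mu$, take a decomposition into at most $N+1$ variants. Those with coefficient below $\kappa$ have total coefficient $q\le(N+1)\kappa$. Let $\mu'$ be the normalized combination of the others. Its positive coordinates are at least $\kappa$, and $\|\mu-\mu'\|_\infty\le q$.

With probability $1-q$, apply the preceding construction to $\mu'$ with accuracy $\varepsilon/2$. Otherwise draw from the discarded variants in proportion to their coefficients. The mean is $\mu$. By (3) and concavity of entropy, for $q\le1/2$ the entropy is at least

$$B(\mu)-\varepsilon/2-N^2\sqrt q-Nq.$$

An inverse polynomial value of $\kappa$ completes the proof. Q.E.D.

## IMAGES SUBJECT TO FEW LINEAR CONDITIONS

Theorem 1 also applies when images are prescribed directly by linear equations, such as the numbers of black cells in given regions. The guarantee can then be stated without reference to the Bethe value.

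**THEOREM 4.** Let $X=\{x\in[0,1]^n:Ax=b\}$ be a nonempty rational polytope with only 0–1 vertices, and let $m=\operatorname{rank}A\ge1$. For an affine function $\theta$, let $\pi(z)$ be proportional to $e^{\theta(z)}$ on these vertices. For $0<\varepsilon\le1$, in time polynomial in the input length and $1/\varepsilon$, one can generate a vertex so that

$$\Pr[z\text{ is returned}]\le e^{\varepsilon}\Big(\frac{4n}{m}\Big)^m\pi(z)\quad\text{for all }z.$$

*Proof.* Use the $2n$ coordinates $x_i$ and $1-x_i$, and put $F(x)=\sum_i[\varphi(x_i)+\varphi(1-x_i)]$. Subadditivity of entropy gives $\ln Z\le\max_X(\theta+F)$. By concave optimization [24], we can find $\mu\in X$ with

$$\theta(\mu)+F(\mu)\ge\ln Z-\varepsilon/2.$$

Give every coordinate the same coefficient $c$. At a point with $f$ fractional entries $x_i$, we then have

$$B=cF,\qquad F\le f\ln2,\qquad \chi=cf,\qquad d\ge f-m.$$

Let $p=\lceil\log_2(n/m)\rceil$. Apply Theorem 1 successively with $c=1-2^{-k}$, for $k=p,p-1,\dots,0$. Each stage uses accuracy $\varepsilon/(2p+2)$ and starts from the state returned by the preceding one. Stop at the first outcome (a). It occurs at the latest for $k=0$, when $\chi=0$.

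The initial replacement of $F$ by $(1-2^{-p})F$ loses at most $2^{-p}n\ln2\le m\ln2$. If stage $k$ ends with outcome (b), then $(1-2^{-k})f>f-m$, so $f<2^km$. Passing to the next coefficient therefore loses $2^{-k}F\le m\ln2$. The final state consequently satisfies

$$\theta^*(\mu^*)\ge\ln Z-\varepsilon-(p+1)m\ln2.$$

Weights do not depend on $c$, and no stage increases their expectations. Maximize $\theta^*$ on the final face and apply Markov's inequality, as in Theorem 2. Since $2^{p+1}\le4n/m$, the result follows. Q.E.D.

The hypothesis holds for every feasible system with a nonzero totally unimodular matrix $A$ and integral $b$. When $m=o(n)$, the factor in Theorem 4 is $e^{o(n)}$, uniformly in the observed signal.

## LITERATURE CITED

1. M. I. Schlesinger, "Syntactic analysis of two-dimensional visual signals in the presence of noise," Kibernetika, No. 4 (1976); English translation in Cybernetics, 12.
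2. T. Werner, "A linear programming approach to max-sum problem: a review," IEEE Trans. Pattern Anal. Mach. Intell., 29 (2007).
3. M. Dyer, L. A. Goldberg, C. Greenhill, and M. Jerrum, "The relative complexity of approximate counting problems," Algorithmica, 38 (2004).
4. L. A. Goldberg and M. Jerrum, "The complexity of ferromagnetic Ising with local fields," Combin. Probab. Comput., 16 (2007).
5. M. Jerrum and A. Sinclair, "Polynomial-time approximation algorithms for the Ising model," SIAM J. Comput., 22 (1993); D. Randall and D. Wilson, "Sampling spin configurations of an Ising system," Proc. SODA (1999).
6. M. Jerrum, A. Sinclair, and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," J. ACM, 51 (2004).
7. OpenAI, "A fully polynomial randomized approximation scheme for perfect matchings in general graphs," preprint, github.com/openai/math (2026).
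8. G. Papandreou and A. Yuille, "Perturb-and-MAP random fields," Proc. ICCV (2011).
9. T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," Proc. ICML (2012).
10. A. Barvinok and A. Samorodnitsky, "Random weighting, asymptotic counting, and inverse isoperimetry," Israel J. Math., 158 (2007).
11. S. Ermon, C. Gomes, A. Sabharwal, and B. Selman, "Taming the curse of dimensionality: discrete integration by hashing and optimization," Proc. ICML (2013).
12. J. Yedidia, W. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," IEEE Trans. Inform. Theory, 51 (2005).
13. A. Schrijver, "Counting 1-factors in regular bipartite graphs," J. Combin. Theory B, 72 (1998).
14. L. Gurvits, "Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation," Electronic Colloquium on Computational Complexity (2011).
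15. N. Ruozzi, "The Bethe partition function of log-supermodular graphical models," Proc. NIPS (2012).
16. D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation and polynomials," arXiv:1708.02581.
17. OpenAI, "Entropy and face dimension of the perfect-matching polytope," preprint, github.com/openai/math (2026).
18. R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," Geom. Funct. Anal., 23 (2013).
19. S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," SIAM J. Comput., 44 (2015).
20. M. Welling, "Herding dynamical weights to learn," Proc. ICML (2009).
21. P. O. Vontobel, "Counting in graph covers: a combinatorial characterization of the Bethe entropy function," arXiv:1012.0065.
22. A. Weller and T. Jebara, "Approximating the Bethe partition function," arXiv:1401.0044.
23. A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer (2003).
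24. M. Grötschel, L. Lovász, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer (1988).
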